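# Undoing a Round: Reversible Protocols for Oblivious Robots with Limited Visibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerlach, von der Gracht, Hahn, Harbig and Kling showed that a robot swarm keeps its symmetries if a global observer can invert each round. They obtained two such protocols by slowing down classical ones. We ask whether the robots can invert a round *themselves*, and which protocols can be modified so that they can.

For oblivious, disoriented, fully synchronous robots in the plane, with exact measurements and rigid moves, every protocol can be modified in this way. We change each move by an arbitrarily small amount and enlarge the viewing range by a constant factor. After that, each robot's current view determines its previous position, in every swarm of robots at distinct positions. As an application, robots with a large constant viewing range near-gather every connected swarm of diameter $\Delta$ in $O(\Delta^2)$ reversible, symmetry-preserving rounds.

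The construction uses unbounded precision and is in general discontinuous. We prove that the approximation result fails for continuous protocols. We also prove that, without common chirality, reversible protocols of class $C^3$ need $\Omega(\Delta^4)$ rounds to near-gather.

## 1 Introduction

A swarm of robots without memory can store information only in its geometry. Whenever two configurations have the same successor, the swarm forgets which of them it came from. This matters in pattern formation. A swarm can only form patterns that are at least as symmetric as itself [14], so a swarm that forgets an asymmetry may never reach its target.

**Symmetries & Invertibility in the $\mathcal{OBLOT}$ Model.** We consider deterministic point robots in the plane that are oblivious, anonymous and disoriented. They share a unit of length and see up to a constant distance. In each round, all robots simultaneously take an exact snapshot, compute a target and move to it.

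Hahn, Harbig and Kling [10] showed how such robots form large patterns when they start from a *near-gathering*, a configuration of diameter at most $1$. They asked whether a near-gathering can be reached without gaining symmetry. Gerlach et al. [9] approached this through the *evolution function*, which maps a configuration to its successor. If this function is invertible, no symmetry is gained.

Both protocols in [9] become invertible by letting robots travel only a fraction of the way to a classical target. The first, $\varepsilon$-Go-To-The-Average, always preserves symmetry but may disconnect the swarm. The second near-gathers and preserves symmetry if the swarm has a convex boundary and no holes.

**Who Can Invert a Round?** The authors of [9] point out that their notion of invertibility concerns an external observer. A robot need not be able to tell where it came from. The difference is real: under $\varepsilon$-Go-To-The-Average, a robot in a chain of $n$ robots needs viewing range $\Omega(n)$ to find its previous position (Remark 6.2).

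We call a protocol *reversible* if a second protocol of bounded viewing range returns every robot to its previous position. Running the second protocol for $t$ rounds then rewinds $t$ rounds of the first. Our question is: *which protocols can be made reversible by slightly changing their moves?*

**Our Contribution.** All of them can. As in [9], a protocol is an arbitrary function from views to moves that does not depend on the robot's coordinate system. We assume that moves are no longer than the viewing range and that robots start at distinct positions. Section 3 gives the definitions.

**Theorem 1.1.** *Let $\mathcal P$ be a protocol of range $V$, with or without common chirality. Let $\tau$ assign to each view of $\mathcal P$ a tolerance in $(0,1]$ that does not depend on the coordinate system. There are a collision-free protocol $\mathcal R$ of range $69V$ and a protocol $\mathcal Q$ of range $14V$, in the same model, with the following properties.*

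1. *On every configuration, a round of $\mathcal R$ followed by a round of $\mathcal Q$ returns every robot to its position.*
2. *If $\mathcal P$ moves a robot by the vector $p$, then $\mathcal R$ moves it by $(1-\eta)p+\eta w$. Here $0\le\eta\le\tau$, $|w|\le V$, and $w$ lies in the convex hull of the robot's view of radius $3V$. In particular, the two moves differ by at most $2V\tau$.*

The theorem needs no connectivity, no general position and no knowledge of the number of robots. The protocol $\mathcal P$ may be discontinuous and may cause collisions. Since reversible protocols preserve symmetry, every protocol is arbitrarily close to a symmetry-preserving one of larger range.

We apply the theorem to a gathering protocol that tolerates small errors.

**Theorem 1.2.** *There is a reversible protocol of range $276$, not using chirality, that turns every configuration of diameter $\Delta$ with a connected unit disc graph into a near-gathering within $6\Delta^2$ rounds. It preserves the symmetries and the symmetricity in every round.*

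This removes the restrictions on boundary and holes from [9], at the price of a larger constant viewing range (there it is $2+\sqrt2$). The time bound has the same order as that of the near-gathering protocols in [4], which need not preserve symmetry.

Our protocols use infinitely many digits of the observed positions. We do not claim that they can be evaluated with finitely many arithmetic operations. The next theorem shows that some irregularity is unavoidable.

**Theorem 1.3.**

1. *There are a continuous protocol $\mathcal P$ and an $\eta>0$ such that no continuous, collision-free protocol whose moves are within $\eta$ of those of $\mathcal P$ preserves the symmetries of all (possibly disconnected) configurations. This holds for every viewing range.*
2. *Without common chirality, every reversible protocol of class $C^3$ needs $\Omega(\Delta^4)$ rounds to near-gather certain connected swarms of diameter $\Delta$. The constant depends on the protocol.*

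**Outline.** Section 2 discusses related work and Section 3 fixes the model. Sections 4, 5 and 6 prove Theorems 1.1, 1.2 and 1.3. Section 7 lists open questions. Appendix A constructs the step sizes used in Section 4.

## 2 Further Related Work

The dynamical systems view of [9] is developed further in [8], again with invertibility on the level of whole configurations. Yamauchi and Yamashita [15] retain the initial symmetricity during near-gathering by giving the robots memory.

Castenow et al. [4] transform each protocol from their class of $\lambda$-contracting protocols into a collision-free one with a slightly larger viewing range. This is the closest predecessor of Theorem 1.1 that we know. Their transformation keeps distinct robots apart, while ours must also keep distinct configurations apart.

Storing data in positions is an established idea. Di Luna et al. let an oblivious robot encode its memory in its distance from a polygon vertex [6], and let a specially arranged team simulate a machine with real registers [5]. We have neither fixed landmarks nor a prepared arrangement, and a robot's reference points move in the same round as the robot itself.

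Bennett [3] made arbitrary computations reversible with the help of extra storage. For cellular automata, an injective global map automatically has a local inverse [13]; see [2] for an extension to graphs. Remark 6.2 shows that swarms behave differently.

Appendix A draws on three classical ideas: constructing independent numbers by nested intervals [12], thin sets that contain copies of all finite patterns [7], and schedules under which each member of a small group eventually transmits alone [11].

## 3 Preliminaries & Notation

**Basic Notions & Notation.** We identify the plane with $\mathbb C$. A *configuration* is a tuple $\mathbf z=(z_1,\dots,z_n)$ of distinct points. Its *unit disc graph* joins robots at distance at most $1$. The *$r$-view* of robot $a$ is
$$\operatorname{view}_r(a)=\{z_b-z_a : |z_b-z_a|<r\}.$$
A view is *symmetric* if it is invariant under a non-trivial rotation about $0$. In particular, $\{0\}$ is symmetric.

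Let $\Gamma=SO(2)$ if the robots have a common chirality, as in [9], and $\Gamma=O(2)$ otherwise. For a view $U\ne\{0\}$, finitely many sets $gU$ with $g\in\Gamma$ contain a positive real number. The lexicographically least of them is the *normal form* $[U]$. We put $[\{0\}]=\{0\}$. Two views have the same normal form exactly if they differ by an element of $\Gamma$.

A *motion* is an orientation-preserving isometry. Two tuples of points are *congruent* if a motion maps one to the other, entry by entry. This holds exactly if they have the same products $(x_b-x_a)\overline{(x_e-x_a)}$ for all indices $a,b,e$.

### 3.1 Protocols & Reversibility

A *protocol of range $V$* is a map $\mathcal P$ from $V$-views to $\mathbb C$ with $|\mathcal P(U)|\le V$ and $\mathcal P(gU)=g\mathcal P(U)$ for all $g\in\Gamma$. Its evolution function is
$$F_{\mathcal P}(\mathbf z)_a=z_a+\mathcal P(\operatorname{view}_V(a)).$$
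A robot with a symmetric view therefore does not move.

The protocol is *collision-free* if $F_{\mathcal P}$ maps configurations to configurations. It is *continuous*, or *of class $C^3$*, if $F_{\mathcal P}$ has this property for every $n$.

**Definition 3.1 (Reversibility).** A collision-free protocol $\mathcal R$ is *reversible* if there is a protocol $\mathcal Q$ with $F_{\mathcal Q}(F_{\mathcal R}(\mathbf z))=\mathbf z$ for all configurations $\mathbf z$ of all sizes.

### 3.2 Symmetry Preservation Is Invertibility

A collision-free protocol also acts on finite sets of points. It *preserves symmetry* if every such set is invariant under the same rotations of the plane as its successor. The "if" part of the next lemma is the argument of [9].

**Lemma 3.2.** *A collision-free protocol preserves symmetry if and only if its evolution function $F$ is injective on finite sets.*

*Proof.* For a rotation $g$ we have $F(gX)=gF(X)$. If $F$ is injective, it follows that $gX=X$ exactly if $gF(X)=F(X)$.

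Conversely, let $F(X)=F(X')=Y$ with $X\ne X'$. For large $L$, the two halves of $Z=(X+L)\cup(-X'-L)$ do not see each other. Hence $F(Z)=(Y+L)\cup(-Y-L)$. This set is invariant under the half-turn about $0$, but $Z$ is not. ∎

Reversible protocols thus preserve symmetry. They also preserve the *symmetricity*, which is the number of rotational symmetries unless a robot occupies their center, in which case it is $1$. Indeed, a symmetry permutes the robots in the same way before and after a round, and its center is occupied exactly if this permutation has a fixed point.

## 4 Protocol 1: Reversibility via Step Sizes

This section proves Theorem 1.1. We scale so that $V=1$. The *neighbors* of a robot are the robots at distance less than $3$ before the round, including itself. A robot is *pinned* if its $3$-view is symmetric, and *free* otherwise.

**Overview.** We first give every free robot a non-zero *nominal move* close to its move under $\mathcal P$. The robot then stops slightly short of its nominal target. The fraction that it omits depends on a *record* of its surroundings. We choose these fractions so that the new positions satisfy no accidental algebraic relations. The new positions around a robot then determine the old ones up to a motion. A final argument, which dictates the form of the records, shows that this motion is the identity.

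### 4.1 Nominal Moves

For a $3$-view $U$, let $p$ and $\tau$ be the move and the tolerance of the $1$-view contained in it. Let $m=\max_{u\in U}|u|$, so that $m<3$.

**Lemma 4.1.** *There is a $\Gamma$-equivariant map $v$ from $3$-views to $\mathbb C$ with the following properties, where $v_a=v(\operatorname{view}_3(a))$.*

- *(a) We have $v(U)=(1-\theta)p+\theta w$ with $w\in\operatorname{conv}U$, $|w|\le1$ and $0\le\theta\le\tau(3-m)/6$. In particular, $|v(U)|\le1$.*
- *(b) We have $v_a=0$ exactly if $a$ is pinned.*
- *(c) Every free robot $a$ has a neighbor $b$ with $[\operatorname{view}_3(b)]\ne[\operatorname{view}_3(a)]$ or $v_b\ne v_a$.*

*Proof.* If $U$ is symmetric, then $p=0$ and we take $v(U)=0$.

Otherwise, call a vector $x\neq0$ *good* if every $g\in\Gamma$ with $gx=x$ satisfies $gU=U$ or $gU\cap(-U)=\{0\}$. We find a good vector of the form (a) that is fixed by the stabilizer of $U$ in $\Gamma$. This stabilizer is trivial or generated by one reflection.

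- Suppose $\Gamma=SO(2)$. Every non-zero vector is good. Take any admissible $w\neq0$ and a small $\theta>0$.
- Suppose $\Gamma=O(2)$ and $U$ has a mirror axis through $0$. Then $p$ lies on the axis, and all non-zero vectors on the axis are good. Since $U\neq -U$, some point of $U$ has a non-zero projection onto the axis. This projection lies in $\operatorname{conv}U$. Take a small positive multiple of it as $w$, and a small $\theta>0$.
- Suppose $\Gamma=O(2)$ and there is no such axis. Then $U$ is not collinear, so the vectors of the form (a) contain an open set. Only finitely many reflections map a non-zero point of $U$ into $-U$. Every non-zero vector off their axes is good.

We make this choice for each normal form, taking the first suitable rational $\theta$ and rational convex weights in a fixed enumeration. We extend it by equivariance. This gives (a) and (b).

Suppose (c) fails for $a$, and let $U=\operatorname{view}_3(a)$. Each neighbor $b\neq a$ then has a view $gU$ with $gv_a=v_b=v_a$. The non-zero point $z_a-z_b$ lies in $gU\cap(-U)$. Since $v_a$ is good, $gU=U$ and so $z_a-z_b\in U$. Hence $U=-U$, although $a$ is free. ∎

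### 4.2 Records & Step Sizes

**Definition 4.2 (Record).** The *record* of a free robot $a$ is the pair
$$c_a=\Big([\operatorname{view}_3(a)],\ \big\{[\operatorname{view}_{66}(b)] : b\text{ is a neighbor of }a\big\}\Big).$$

A robot obtains its record from its $69$-view. The first component of a record $c$ determines the robot's tolerance, which we write as $\tau(c)$.

For a tuple $A$ of robots, consider the vectors $z_a-z_b$ and $v_a$ with $a,b\in A$. Let $\mathbb F(A)\subset\mathbb R$ be the field generated by the real and imaginary parts of all products $x\overline{x'}$ of two such vectors. It does not change when all the vectors are rotated or reflected.

A $66$-view determines the nominal moves of the robots within distance $63$ of its center, and hence their field. Let $K_c$ be generated by these fields for all views in the second component of $c$. Then $K_c$ is generated by a finite list of numbers determined by $c$, and
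$$\mathbb F(A)\subset K_{c_a}\quad\text{whenever $a$ is free and $A$ lies within distance $63$ of $a$.}\tag{1}$$

**Lemma 4.3 (Step sizes).** *One can assign to every record $c$ a number $s(c)\in[0,\tau(c)/2]$ such that the following hold.*

- *(I) The number $s(c)$ is transcendental over $K_c(s(d):d\ne c)$.*
- *(II) Let $c\ne c'$. Let $f$ and $f'$ be non-constant polynomials in one variable with coefficients in $K_c[s(d):d\ne c,c']$ and $K_{c'}[s(d):d\ne c,c']$, respectively. Then $f(s(c))\ne f'(s(c'))$.*

Here $d$ ranges over the records of all configurations. The proof is in Appendix A.

> **Algorithm 1: The protocol $\mathcal R$.** A pinned robot stays where it is. A free robot $a$ moves by $(1-s(c_a))\,v_a$.

This is a protocol of range $69$ whose moves have length at most $1$. With $s=s(c_a)$, a free robot moves by
$$(1-s)(1-\theta)\,p+(1-s)\theta\, w .$$
Put $\eta=s+(1-s)\theta\le\tau$. The move equals $(1-\eta)p+\eta w'$ for a point $w'$ on the segment from $0$ to $w$. For a pinned robot, take $\eta=0$. This proves part 2 of Theorem 1.1.

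### 4.3 No Accidental Congruences

Write $\mathbf y=F_{\mathcal R}(\mathbf z)$. We call $z_a$ the *old* and $y_a$ the *new* position of $a$. Introduce a real indeterminate $\sigma_c$ for each record $c$. Put $Y_a=z_a+(1-\sigma_{c_a})v_a$ if $a$ is free, and $Y_a=z_a$ if $a$ is pinned. Define the polynomials
$$H_{abe}=(Y_b-Y_a)\overline{(Y_e-Y_a)}.$$
Setting $\sigma_c=s(c)$ for all $c$ gives the new positions, and setting all $\sigma_c=1$ gives the old ones. Primes denote the same objects for a second configuration $\mathbf z'$, which may equal $\mathbf z$.

**Lemma 4.4.** *Let $A$ and $A'$ be equally long tuples of robots of $\mathbf z$ and $\mathbf z'$, with repetitions allowed, each of old diameter at most $30$. Suppose that their new positions are congruent and that some record occurs in both tuples. Then corresponding polynomials $H$ and $H'$ are identical. In particular, the old positions are congruent.*

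*Proof.* Let $a\in A$ and $a'\in A'$ have the same record. Its second component contains $[\operatorname{view}_{66}(a)]$. So some neighbor $j$ of $a'$ in $\mathbf z'$ has the same $66$-view as $a$, up to $\Gamma$.

This view contains a copy $\tilde A$ of $A$ within distance $30$ of $j$, together with the $3$-views of its robots. Hence $\mathbb F(\tilde A)=\mathbb F(A)$. The copy lies within distance $30+3+30=63$ of every robot of $A'$. By (1), $\mathbb F(A)\subset K_c$ for every record $c$ of $A'$, and also for every record $c$ of $A$. By symmetry, the same holds for $\mathbb F(A')$.

Let $K$ be the intersection of these fields $K_c$. By (I), the corresponding numbers $s(c)$ are algebraically independent over $K$. The real and imaginary parts of each difference $H-H'$ have coefficients in $K$ and vanish at these numbers. So they are zero. Setting all $\sigma_c=1$ gives the last claim. ∎

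**Corollary 4.5.** *The protocol $\mathcal R$ is collision-free.*

*Proof.* Suppose $y_a=y_b$ with $a\neq b$. Then $|z_a-z_b|\le2$, and one of the two robots, say $a$, is free. Lemma 4.4 for the tuples $(a,b)$ and $(a,a)$ gives $z_a=z_b$, a contradiction. ∎

Pinned robots cannot encode anything. We therefore need to show that a group of moving robots never ends up looking like a group of pinned ones.

**Lemma 4.6.** *Every free robot $i$ has a neighbor $a$ whose $3$-view in $\mathbf y$ is not symmetric.*

*Proof.* If $\mathcal P$ moves some neighbor of $i$, let $a$ be such a neighbor and put $r=1$. Otherwise, put $a=i$ and $r=3$. In both cases $a$ is free and its old $r$-view is not symmetric. Let $A$ consist of the robots in this view.

Every $b\in A$ satisfies $|y_b-y_a|<3$. For $r=1$, this holds because moves have length at most $1$. For $r=3$, Lemma 4.1(a) bounds the moves of both $a$ and $b$ by $(3-|z_a-z_b|)/6$.

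Suppose a rotation $\omega\ne1$ preserves the new $3$-view of $a$. For $b\in A$, define the robot $\pi(b)$ by
$$y_{\pi(b)}-y_a=\omega(y_b-y_a).$$
Then $\pi(a)=a$, and $\pi(b)\ne b$ for $b\ne a$. The tuples $A$ and $\pi(A)$ have old diameter at most $8$ and share the record $c_a$.

By Lemma 4.4, a motion maps $z_b$ to $z_{\pi(b)}$ for all $b\in A$. It fixes $z_a$, so it is a rotation that preserves the old $r$-view of $a$. It is non-trivial because $A\ne\{a\}$. This is a contradiction. ∎

### 4.4 Undoing a Round

Call two robots *parallel* if both are pinned, or if both are free and have the same record and the same nominal move. This is an equivalence relation. We use two facts about it.

- **(P1)** Every free robot has a neighbor that is not parallel to it. This follows from Lemma 4.1(c).
- **(P2)** The polynomial $D_{ab}=H_{abb}=|Y_b-Y_a|^2$ is constant if $a$ and $b$ are parallel. Otherwise, its indeterminates are exactly those of the free robots among $a,b$. The square of each of them has a positive constant coefficient, namely $|v_a|^2$, $|v_b|^2$ or $|v_a-v_b|^2$.

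**Lemma 4.7.** *Let $\mathbf z$ and $\mathbf z'$ be configurations, possibly of different sizes. Suppose their successors $\mathbf y$ and $\mathbf y'$ occupy the same points of the open disc of radius $14$ about $0$, including $0$ itself. Then the robots that arrive at $0$ have the same old position.*

*Proof.* Label the robots that end in the disc by a common index set $S$, so that $y_a=y'_a$ for $a\in S$. Let $i$ be the robot that arrives at $0$. In both configurations, $S$ has old diameter at most $30$.

If $i$ is pinned in both configurations, then $z_i=z_i'=0$. So assume without loss of generality that $i$ is free in $\mathbf z$.

*Step 1: In both configurations, $S$ contains non-parallel robots.* For $\mathbf z$, this follows from (P1) applied to $i$.

For $\mathbf z'$, take the robot $a$ from Lemma 4.6. Since $|y_a|<5$, it has the same $3$-view in $\mathbf y'$ as in $\mathbf y$, and this view is not symmetric. Suppose all robots of $\mathbf z'$ that end at distance less than $4$ from $y_a$ were pinned. Then $a$ would have this same $3$-view in $\mathbf z'$, so it would not be pinned. Hence some free robot of $\mathbf z'$ ends at distance less than $9$ from $0$. Its neighbors end at distance less than $14$ from $0$, and (P1) applies.

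*Step 2: Some record occurs on $S$ in both configurations.* For any two equivalence relations that each have at least two classes, some pair is separated by both. So there are $a,b\in S$ that are parallel in neither configuration.

Suppose that their records in $\mathbf z$ all differ from their records in $\mathbf z'$. Let $c$ be one of the former and $c'$ one of the latter. In $D_{ab}$ and $D'_{ab}$, substitute $s(d)$ for $\sigma_d$ for all $d\ne c,c'$. By (P2) and (1), we obtain polynomials $f(\sigma_c)$ and $f'(\sigma_{c'})$ as in (II). But
$$f(s(c))=|y_a-y_b|^2=f'(s(c')),$$
which contradicts (II).

*Step 3: The old positions differ by a motion.* Lemma 4.4 now applies to $S$. It gives $D_{ab}=D'_{ab}$ for all $a,b\in S$. By (P2), being parallel therefore means the same on $S$ in both configurations. The lemma also gives a motion $h$ with $z'_a=h(z_a)$ for all $a\in S$. Let $\omega$ be its rotational part.

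Let $N\subset S$ be the set of robots $a$ with $|z_a-z_i|<9$. In either configuration, the neighbors of such a robot start at distance less than $12$ from robot $i$, so they belong to $S$. Hence the $3$-view of $a\in N$ in $\mathbf z'$ is its $3$-view in $\mathbf z$ rotated by $\omega$. In particular, $a$ is free in both configurations or in neither, and $v'_a=\omega v_a$.

*Step 4: Every free robot $a\in N$ has $c_a=c'_a$.* Suppose instead that $(c_a,c'_a)=(c,d)$ with $c\neq d$.

Let $b\in N$ be any robot that is not parallel to $a$. One exists by (P1) applied to $i$. Comparing the indeterminates of $D_{ab}$ and $D'_{ab}$ shows that $b$ is free and $(c_b,c'_b)=(d,c)$. Fix such a $b$. By the same argument, every robot of $N$ that is not parallel to $b$ has the records $(c,d)$.

No robot has both pairs of records. So $N$ consists of exactly two parallel classes. In $\mathbf z$, the class of $a$ has record $c$ and the class of $b$ has record $d$.

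By Step 3, $c=c_a$ and $d=c'_a$ have the same first component. To compare their second components, we work in $\mathbf z$. Let $j$ be a neighbor of $i$ that is not parallel to $i$. Then $\{c_i,c_j\}=\{c,d\}$. So every element of either second component has the form $[\operatorname{view}_{66}(e)]$ for a neighbor $e$ of $i$ or $j$.

Such a robot $e$ is at distance less than $6$ from $i$. Thus it lies in $N$ and is free. By (P1), it has a non-parallel neighbor $e^*$, which also lies in $N$. Hence $\{c_e,c_{e^*}\}=\{c,d\}$. By Definition 4.2, both $c_e$ and $c_{e^*}$ contain $[\operatorname{view}_{66}(e)]$ in their second component. The second components of $c$ and $d$ therefore agree. So $c=d$, a contradiction.

*Step 5: The motion is the identity.* By Steps 3 and 4, $y'_a=h(y_a)$ for all $a\in N$. But $y'_a=y_a$, and by Corollary 4.5 these are at least two distinct points. A motion with two fixed points is the identity. Hence $z'_i=z_i$. ∎

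> **Algorithm 2: The protocol $\mathcal Q$.** Let $U$ be the robot's $14$-view. If $U$ is the $14$-view of a robot $i$ in $\mathbf y=F_{\mathcal R}(\mathbf z)$ for some configuration $\mathbf z$, move by $z_i-y_i$. Otherwise, stay.

*Proof of Theorem 1.1.* By Lemma 4.7 and translation invariance, the vector $z_i-y_i$ depends only on $U$. It has length at most $1$. Applying $g\in\Gamma$ to $\mathbf z$ shows that $\mathcal Q(gU)=g\mathcal Q(U)$. So $\mathcal Q$ is a protocol of range $14$, and it undoes $\mathcal R$ by definition. Corollary 4.5 shows that $\mathcal R$ is collision-free. Part 2 was shown after Algorithm 1. ∎

## 5 Protocol 2: Reversible Near-Gathering via Enclosing Circles

We use a variant of Go-To-The-Center [1] that leaves room for the perturbation. Let $o_i$ and $r_i$ be the center and radius of the smallest circle enclosing the robots at distance less than $2$ from $z_i$. Define $\hat o_i$ and $\hat r_i$ in the same way for distance less than $4$. Note that $r_i<2$ and $\hat r_i<4$.

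> **Algorithm 3: The base protocol.** Robot $i$ moves to
> $$t_i=\begin{cases}z_i+\tfrac12(o_i-z_i)&\text{if }r_i\ge\tfrac12,\\[2pt] z_i+\tfrac1{16}(\hat o_i-z_i)&\text{otherwise.}\end{cases}$$

Let $\mathcal R$ be obtained from Algorithm 3 by Theorem 1.1, with $\Gamma=O(2)$, $V=4$ and $\tau=(2-r_i)/100$. Its new positions satisfy
$$y_i=(1-\eta_i)t_i+\eta_ix_i,\qquad 0\le\eta_i\le\tfrac1{50},\qquad |y_i-t_i|\le0.08\,(2-r_i),\tag{2}$$
where $x_i$ lies in the convex hull of the swarm.

**Lemma 5.1.** *If $|z_i-z_j|<2$, then $|y_i-y_j|<2$.*

*Proof.* Let $m=(z_i+z_j)/2$. If $r_i\ge1/2$, then $|t_i-m|=|o_i-z_j|/2\le r_i/2$. By (2),
$$|y_i-m|\le r_i/2+0.08(2-r_i)<1.$$
If $r_i<1/2$, then $|z_i-m|<1/2$ and $|t_i-z_i|<1/4$. So $|y_i-m|<3/4+0.16<1$. In the same way, $|y_j-m|<1$. ∎

**Lemma 5.2.** *Suppose the swarm has diameter greater than $1$ and is connected through distances less than $2$. Then one round decreases the squared radius of its smallest enclosing circle by at least $1/17$.*

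*Proof.* Let this circle have center $o$ and radius $\rho$. The point $o_i$ is a convex combination $\sum_j\lambda_jz_j$ of robots at distance exactly $r_i$ from $o_i$. Therefore
$$\rho^2\ge\sum_j\lambda_j|z_j-o|^2=|o_i-o|^2+r_i^2 .$$
The same holds for $\hat o_i$ and $\hat r_i$.

If $r_i\ge1/2$, convexity gives $|t_i-o|^2\le\rho^2-r_i^2/2\le\rho^2-1/8$.

If $r_i<1/2$, the robots at distance less than $2$ from $z_i$ are not the whole swarm. By connectivity, some robot has distance in $[2,4)$ from $z_i$. Thus $\hat r_i\ge1$ and $|t_i-o|^2\le\rho^2-1/16$.

In both cases, (2) and convexity give $|y_i-o|^2\le\rho^2-\frac{49}{50}\cdot\frac1{16}<\rho^2-\frac1{17}$. ∎

*Proof of Theorem 1.2.* The protocol $\mathcal R$ is reversible and has range $69\cdot4=276$. By Section 3.2, it preserves symmetries and symmetricity. By Lemma 5.1, the swarm stays connected through distances less than $2$.

Initially $\rho^2\le\Delta^2/3$ by Jung's theorem. By Lemma 5.2, at most $17\Delta^2/3\le6\Delta^2$ rounds start with diameter greater than $1$. The convex hull never grows, so the swarm remains a near-gathering afterwards. ∎

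## 6 Limits of Continuous & Smooth Protocols

### 6.1 An Obstruction via Orientation

*Proof of Theorem 1.3(1).* We use the averaging rule of [9] without its damping factor $\varepsilon/n$. Let $b(X)=\exp(-X^2/(1-X^2))$ for $0\le X<1$. A robot with $1$-view $U$ moves by $\sum_{u\in U}b(|u|^2)u$, shortened to length $1$ if necessary. This is a continuous protocol $\mathcal P$.

Two robots at distance $d\in(0,1)$ keep their midpoint, and their difference vector is multiplied by $\psi(d)=1-2b(d^2)$. So the Jacobian determinant of $F_{\mathcal P}$ is $\psi(d)\,(\psi(d)+d\psi'(d))$. The function $\psi$ has a zero $d_0\in(0,1)$ with $\psi'(d_0)>0$. The determinant is therefore negative at a configuration $\mathbf z$ with $d$ slightly below $d_0$.

On a small ball $B$ about $\mathbf z$, the Brouwer degree of $F_{\mathcal P}$ at the value $F_{\mathcal P}(\mathbf z)$ is $-1$. Every continuous map $F$ that is close enough to $F_{\mathcal P}$ on $\overline B$ has the same degree at this value.

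Suppose such an $F$ belongs to a continuous, collision-free, symmetry-preserving protocol. By Lemma 3.2 it is injective on sets. Being collision-free, it is then injective on tuples as well. The configurations of two robots form a connected open subset of $\mathbb R^4$, and a continuous injection has constant local degree on such a set. This degree is $+1$, because $F$ is the identity when the robots are far apart. So the degree of $F$ on $B$ is $0$ or $1$, a contradiction. ∎

### 6.2 A Lower Bound via Straight Chains

Let $\Gamma=O(2)$, and let $\mathcal R$ be a protocol of range $V$ and class $C^3$. Fix an integer $r>2V$. Let $f(z_{-r},\dots,z_r)$ be the new position of robot $0$ in the configuration $(z_{-r},\dots,z_r)$.

Consider the straight chain $z_k=k\ell$ with $\ell\in[1/2,1]$. By reflection in the real axis, the derivative of $f$ at this chain has the form
$$(\xi_k)_k\longmapsto\sum_k\alpha_k\operatorname{Re}\xi_k+\mathrm i\sum_k\beta_k\operatorname{Im}\xi_k,$$
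with real coefficients that depend on $\ell$. Reflection in the imaginary axis gives $\beta_k=\beta_{-k}$. Translation invariance gives $\sum_k\alpha_k=\sum_k\beta_k=1$.

**Lemma 6.1.** *If $\mathcal R$ is reversible, then $\beta_k=0$ for all $k\neq0$.*

*Proof.* Otherwise, the Laurent polynomial $\sum_k\beta_k\zeta^k$ has at least two terms, so it has a root $\zeta\in\mathbb C\setminus\{0\}$. Suppose a protocol of range $V'$ undoes $\mathcal R$. Choose an integer $M$ with $M\ell>V+V'$.

On configurations near the straight chain with indices $|k|\le M+r$, consider the map
$$\Psi:(z_k)_{|k|\le M+r}\longmapsto(y_k)_{|k|\le M},\qquad y_k=f(z_{k-r},\dots,z_{k+r}).$$
Its derivative at the chain consists of two banded matrices. Their rows are successive shifts of the non-zero vectors $\alpha$ and $\beta$, so the derivative is surjective. Its kernel contains the vector $\xi_k=\mathrm i\operatorname{Re}\zeta^k$, which has $\xi_0\ne0$.

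By the implicit function theorem, the fiber of $\Psi$ through the chain contains a curve tangent to $\xi$. So there are two configurations near the chain with different $z_0$ and the same $y_k$ for all $|k|\le M$. The remaining robots end farther than $V'$ from $y_0$. Robot $0$ thus has the same position and the same $V'$-view in both successors. It cannot return to both old positions. ∎

**Remark 6.2.** For $\varepsilon$-Go-To-The-Average [9] and $\ell=3/4$, we have $\beta_{\pm1}=\frac\varepsilon n b(\ell^2)\ne0$. The proof above uses only $n=2(M+r)+1$ robots. So undoing this protocol on such chains requires viewing range $\Omega(n)$.

*Proof of Theorem 1.3(2).* Bend the chain into an arc of curvature $\kappa$:
$$z_k(\ell,\kappa)=\frac{e^{\mathrm ik\ell\kappa}-1}{\mathrm i\kappa}=k\ell+\tfrac{\mathrm i}{2}k^2\ell^2\kappa+O(\kappa^2).$$
By mirror symmetry, robot $0$ moves by $\mathrm i\varphi(\ell,\kappa)$, where $\varphi$ is real, of class $C^3$ and odd in $\kappa$. Lemma 6.1 gives
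$$\partial_\kappa\varphi(\ell,0)=\tfrac12\sum_k\beta_kk^2\ell^2=0 .$$
By Taylor's theorem and compactness, $|\varphi(\ell,\kappa)|\le C|\kappa|^3$ for all $\ell\in[1/2,1]$ and all small $\kappa$.

Start from the regular $n$-gon of radius $n/(2\pi)$, with $n$ large. Its unit disc graph is connected and $\Delta=\Theta(n)$. The swarm remains a regular $n$-gon, and its radius changes by at most $V$ per round.

While the radius lies in $[n/(4\pi),n/(2\pi)]$, each robot sees only an arc as above, with $\ell\in[1/2,1]$ and $\kappa\le4\pi/n$. The radius then changes by at most $C(4\pi/n)^3$ per round. A near-gathering requires crossing this interval, which takes at least
$$\frac{n/(4\pi)-V}{C(4\pi/n)^3}=\Omega(n^4)$$
rounds. ∎

## 7 Conclusion & Discussion

With exact measurements, reversibility costs only an arbitrarily small change of the moves and a constant factor in the viewing range. Under continuity or smoothness, it becomes a real restriction. Three questions remain open.

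**Can the viewing range stay the same?** We did not optimize the factors $69$ and $14$. Our method does need some extra range, because a robot must know the nominal moves of nearby robots. In particular, Theorem 1.2 does not cover the version of the question in [10] where the viewing range equals the connectivity range.

**Is there a smooth reversible near-gathering protocol?** Without chirality, Theorem 1.3 shows that it would be slow. We do not know whether one exists.

**Can finitely many operations suffice?** Our step sizes are limits of an explicit digit-by-digit procedure, and Algorithm 2 is defined through a uniqueness statement. We do not know whether Theorem 1.1 holds within the class of semi-algebraic protocols.

## Appendix A: Step Sizes for Protocol 1

We prove Lemma 4.3. Each $s(c)$ is built in stages, one digit per stage. At some stages, the record $c$ uses its digit to write a bit into the values of many polynomials at once. It does not know the earlier digits of other records, so it writes for all their finitely many possible values. A schedule ensures that, infinitely often, the other relevant records do not interfere.

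### A.1 Writing One Bit

Let $\Pi_k$ be the set of real polynomials in $x$ that have degree at most $k$, all coefficients in $[-k,k]$, and a coefficient of absolute value at least $1/k$ at some positive power of $x$. This is a compact set of non-constant polynomials.

**Lemma A.1.** *Let $k,N\ge1$ and $\delta\in(0,1]$. There are disjoint sets $E^0,E^1\subset\mathbb R\setminus\{0\}$ and a number $\mu>0$ with the following property. For every bit $\beta$, all $q_1,\dots,q_N\in\Pi_k$ and every closed interval $I\subset[0,1]$ of length $\delta$, there is a closed interval $J\subset I$ of length $\mu$ such that*
$$q_j(x)+[-\mu,\mu]\subset E^\beta\qquad\text{for all }x\in J\text{ and all }j.$$

*Proof.* The *instances* $(q_1,\dots,q_N,I)$ form a compact space. Say that an open set $E\subset\mathbb R$ *serves* an instance if some interior point $x$ of $I$ has $q_j(x)\in E$ for all $j$. The instances served by $E$ form an open set.

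First, complements of small closed sets serve all instances. For each instance, there are a $\kappa>0$ and a closed interval $J_0$ in the interior of $I$, of length greater than $\kappa$, on which all $|q_j'|>\kappa$. The same choice works for nearby instances. By compactness, one $\kappa$ works for all instances.

Let $Z$ be closed and of measure at most $\kappa^2/N$. Each $q_j$ is monotone on $J_0$, so $J_0\cap q_j^{-1}(Z)$ has measure at most $\kappa/N$. These $N$ sets do not cover $J_0$. Thus $\mathbb R\setminus Z$ serves every instance.

Second, some small open set serves all instances. Take countably many open intervals with rational endpoints that avoid $0$, have a dense union, and have total length at most $\kappa^2/N$. The preimage of an open dense set under a non-constant polynomial is open and dense. So this union serves every instance. By compactness, a finite subunion $E^1$ already does.

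Let $E^0$ be the complement of $\overline{E^1}\cup\{0\}$. By the first part, it also serves every instance. Finally, both sets are open, so for each instance some $\mu>0$ works for both bits throughout a neighborhood of that instance. Compactness gives a common $\mu$. ∎

### A.2 Proof of Lemma 4.3

**Scales.** Put $\delta_0=1$. For $k\ge1$, apply Lemma A.1 with $\delta=\delta_{k-1}$ and $N_k=k(1+1/\delta_{k-1})^k$ to obtain $E_k^0$, $E_k^1$ and $\mu_k$. Put $\delta_k=\delta_{k-1}/M_k$ for an integer $M_k\ge2$ so large that $2k\delta_k\le\mu_k$. These data are the same for all records.

**Schedule.** A record is described by finitely many real numbers. Encode the records injectively as infinite bit strings, for example by listing the sizes of their sets and then interleaving binary expansions.

Label each stage $k\ge1$ with an ordered pair $(u_k^0,u_k^1)$ of distinct finite bit strings of equal length. Let every such pair label infinitely many stages. The record $c$ *writes the bit $\beta$* at stage $k$ if its code begins with $u_k^\beta$ and $\delta_{k-1}\le\tau(c)/2$. If it writes neither bit, it is *silent*.

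Taking long enough prefixes of the codes of $c$ and $c'$ as a label, we obtain:

> $(*)$ For distinct records $c,c',d_1,\dots,d_q$, there are infinitely many stages at which $c$ writes $0$, $c'$ writes $1$, and all $d_j$ are silent.

**Digits.** Fix a record $c$. Using the finite list of generators of $K_c$, enumerate $K_c[x,t_1,t_2,\dots]$ as $\Phi_1,\Phi_2,\dots$, where $\Phi_m$ involves only $x,t_1,\dots,t_m$. We define nested intervals
$$I_k(c)=[s_k(c),\,s_k(c)+\delta_k],\qquad s_k(c)\in\delta_k\mathbb Z,$$
starting with $s_0(c)=0$.

If $c$ is silent at stage $k$, put $s_k(c)=s_{k-1}(c)$.

If $c$ writes $\beta$, consider those polynomials
$$\Phi_m(x,t),\qquad m\le k,\quad t\in(\delta_{k-1}\mathbb Z\cap[0,1])^k,$$
that lie in $\Pi_k$. There are at most $N_k$ of them, and we pad the list with copies of $x$. Lemma A.1 gives an interval $J\subset I_{k-1}(c)$ of length $\mu_k\ge2\delta_k$ for this list and this bit. It contains a cell of the grid $\delta_k\mathbb Z$. Let $I_k(c)$ be the leftmost grid cell in $I_{k-1}(c)$ on which the conclusion of the lemma holds.

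Let $s(c)$ be the common point of the intervals $I_k(c)$. If $k$ is the first index with $\delta_k\le\tau(c)/2$, then $c$ is silent at stages $1,\dots,k$. Hence $0\le s(c)\le\tau(c)/2$.

**Claim.** *Let $\Phi\in K_c[x,t_1,\dots,t_q]$, and let $d_1,\dots,d_q$ be records other than $c$. Suppose that $f(x)=\Phi(x,s(d_1),\dots,s(d_q))$ is non-constant. Then $f(s(c))\in E_k^\beta$ for every sufficiently large stage $k$ at which $c$ writes $\beta$ and all $d_j$ are silent.*

*Proof.* Put $f_k(x)=\Phi(x,s_{k-1}(d_1),\dots,s_{k-1}(d_q))$. These polynomials have bounded degree and converge to $f$ coefficientwise. So for large $k$, the polynomial $f_k$ lies in $\Pi_k$ and is on the list of $c$. Since $s(c)\in I_k(c)$,
$$f_k(s(c))+[-\mu_k,\mu_k]\subset E_k^\beta .$$
Each $d_j$ is silent at stage $k$, so $|s(d_j)-s_{k-1}(d_j)|\le\delta_k$. For large $k$, the Lipschitz constant of $\Phi$ on the unit cube, in the maximum norm, is at most $k$. Hence $|f(s(c))-f_k(s(c))|\le k\delta_k\le\mu_k$. ∎

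To prove (I), suppose that $s(c)$ is algebraic over $K_c(s(d):d\ne c)$. Clearing denominators gives a polynomial $f$ as in the Claim with $f(s(c))=0$. Apply $(*)$ with any further record as $c'$. The Claim yields $0\in E_k^0$ for some $k$, which is impossible.

To prove (II), let $d_1,\dots,d_q$ be the records whose step sizes are used in the coefficients of $f$ and $f'$. By $(*)$ and the Claim, there is a stage $k$ with $f(s(c))\in E_k^0$ and $f'(s(c'))\in E_k^1$. These sets are disjoint, so the two values differ. ∎
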